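# Witness Operators for Quantum-Classical Neural Networks Solving Lindblad Master Equations: Worst-Case Counts and a Depth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum-classical neural networks have been proposed for solving Lindblad master equations by minimizing a residual measured on fixed witness operators, taken to be all $4^{K_S}$ Pauli strings on the $K_S$ system qubits. We determine how far this list can be shortened if the measured residual must bound the trace-norm error for classical networks of every width. Given a circuit with $N_{\rm rg}$ rotation gates, an equation, initial angles and a finite time interval, $N_{\rm rg}+1$ generic product witnesses suffice, with a non-explicit constant. There are instances where no $N_{\rm rg}$ witnesses do. For all circuits with $K_A<K_S$ ancillas at once, the least number of Pauli witnesses is $2^{K_S+K_A}$ up to a factor polynomial in $K_S$. For this class we also find exactly the least worst-case amplification of witness errors. For brickwork circuits on a line with one ancilla in every $2h$ wires, and nearest-neighbour Lindbladians, there is an exact depth threshold. At fixed $h$, $O(K_S)$ local Pauli witnesses suffice for all times up to depth $h$, whereas some circuit of depth $h+1$ needs at least $3^{K_A}$ Pauli witnesses.

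## 1 Introduction

Markovian open quantum systems are described by the Lindblad master equation [2,3]. Its unknown has $4^{K_S}$ entries for $K_S$ qubits, so variational methods replace it by a parameterized state and minimize the amount by which that state violates the equation [4]. When the whole residual is available, its norm gives an a posteriori bound on the error [5,6].

Florencio, Guerrero and Romera [1] proposed such a method. A quantum neural network (QNN) prepares a purification of the state, and a classical neural network (CNN) supplies the rotation angles as functions of time. Their cost tests the equation on a list of witness operators. They observe that an incomplete list can miss faults of the circuit, and they adopt the full Pauli basis. This restores the $4^{K_S}$ quantities that the ansatz was meant to avoid. Their favourable numerical results on gradients, in contrast, use a single one-qubit witness. How many witnesses are needed, and when local ones are enough, is left open.

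The closest earlier results concern the identification of a static state. A set of dimension $N$ is embedded by $2N+1$ generic measurements [7,8], and $N+1$ identify almost every point [9]. States of rank $r$ in dimension $d$ are determined by $O(rd\log^6d)$ Pauli expectations [10], and order $d\log d$ are needed for pure states [11]. Positivity allows one of the two states being compared to have arbitrary rank [12,13]. A residual, however, involves an unbounded velocity and a dissipative term, and it can have full rank even when the state is pure.

Locality has been studied from a similar viewpoint. Pure outputs of shallow circuits are determined by their local marginals [14,15]. This can fail once qubits are discarded, as the local sampler for strings of even parity shows [16]. Quasi-locality estimates [17] control local observables in the dynamics, but over a range that grows with time.

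In this work we say that witnesses *certify* the ansatz if the time integral of the square root of the cost bounds the trace-norm error, up to a constant independent of the CNN. If the circuit, equation, initial angles and time interval are known, the worst-case number of witnesses needed is exactly $N_{\rm rg}+1$. It is exactly $2N_{\rm rg}+1$ if one constant must serve all initial angles (Theorems 1 and 4). If only the number $K_A<K_S$ of ancillas is known, the least number of Pauli witnesses lies between $(K_S-K_A)2^{K_S+K_A}$ and $O(K_S^6\,2^{K_S+K_A})$ (Theorems 2 and 5). The reason is that a residual has at most $2^{K_A}$ positive eigenvalues, whatever the Lindbladian.

We then locate the depth at which local witnesses stop working, for brickwork circuits on a line with periodically placed ancillas and nearest-neighbour Lindbladians (Theorems 3 and 6). At fixed ancilla spacing, linearly many local witnesses certify the global state as long as the past light cones of the ancillas are disjoint. One further layer can make the required number of Pauli witnesses exponential. The errors that then go undetected can reach one-qubit observables (Proposition 1).

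## 2 Certifying an Ansatz Made of a QNN Composed with a CNN from Its Lindblad Residual

Consider $K_S$ qubits, with $d=2^{K_S}$, governed by

$$
\dot\rho=\mathcal L(\rho)=-i[H,\rho]+\sum_\mu\gamma_\mu\Big(L_\mu\rho L_\mu^\dagger-\tfrac12\{L_\mu^\dagger L_\mu,\rho\}\Big),\qquad\gamma_\mu\ge0. \tag{1}
$$

The generator is independent of time and may have any number of jump operators. We write $X,Y,Z$ for the Pauli matrices. The trace, Frobenius, spectral and Euclidean norms are $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|$ and $|\cdot|$.

The QNN is a unitary $U(\theta)$ on the system and $K_A$ ancillas. It is a product of arbitrary fixed gates and $N=N_{\rm rg}$ Pauli rotations $e^{-i\theta_jP_j/2}$, each with its own angle. The ansatz of [1] is

$$
\rho(\theta)=\operatorname{Tr}_A\big(U(\theta)|0\rangle\langle0|U(\theta)^\dagger\big),\qquad
\theta_j(t)=\theta_{0,j}+t\sum_{\alpha=1}^{n_{w,j}}\tanh(w_{j\alpha}t+b_{j\alpha}). \tag{2}
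$$

The residual at angles $\theta$ and velocities $v$ is the traceless Hermitian operator

$$
R(\theta,v)=\sum_jv_j\,\partial_j\rho(\theta)-\mathcal L(\rho(\theta)). \tag{3}
$$

Along a path we abbreviate $R(t)=R(\theta(t),\dot\theta(t))$.

The witnesses $O_1,\dots,O_M$ are Hermitian operators on the system, independent of time and of the weights. Repetitions are allowed. With $\Phi(D)=(\operatorname{Tr}O_aD)_{a=1}^M$, the cost of [1] and the error are

$$
\mathcal C(t)=|\Phi(R(t))|^2,\qquad \Delta(t)=\rho(\theta(t))-e^{t\mathcal L}\rho(\theta_0). \tag{4}
$$

**Definition 1.** *The witnesses certify the instance $(U,\mathcal L,\theta_0,T)$, where $T>0$, with constant $\kappa<\infty$ if, for all widths, weights and biases in (2),*

$$
\|\Delta(t)\|_1\le\kappa\int_0^t\sqrt{\mathcal C(s)}\,ds\qquad(0\le t\le T). \tag{5}
$$

We do not assume that the ansatz can represent the exact solution.

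Rescaling the witnesses changes $\kappa$, so we also use $\Lambda=\sum_a\|O_a\|^2$, which equals $M$ for Pauli strings. We call $\kappa^2\Lambda$ the *amplification*. If each discrepancy $|\operatorname{Tr}O_aR|$ is known only to be at most $\eta\|O_a\|$, then (5) guarantees an error of at most $t\eta\kappa\sqrt\Lambda$.

### 2.1 Elementary properties of the certificate

**Property 1.** *Every Lipschitz path starting at $\theta_0$ is a limit of paths (2) along which $\Delta$ converges uniformly and $R$ converges in $L^1[0,T]$. Hence (5) extends to all such Lipschitz paths.*

*Proof.* Let $\mathcal G$ be the closure in $C^1[0,T]$ of the finite sums of functions $\tanh(wt+b)$. It is closed under addition. For every real $c$,

$$
m\tanh(wt+b+c/m)+m\tanh(-wt-b)\longrightarrow c\tanh'(wt+b)
$$

as the integer $m$ tends to infinity. Thus $\mathcal G$ contains the closed linear span of the functions $\tanh'(wt+b)$. Differentiating in $w$ at $w=0$, as in [18], shows that it contains $t^n\tanh^{(n+1)}(b)$, and hence every polynomial.

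Now approximate each $\dot\theta_j$ in $L^1$ by polynomials. Their primitives vanishing at zero have the form $tp(t)$ with $p$ a polynomial. The claim follows because $\rho(\theta)$ is smooth and periodic. ∎

**Property 2.** *If $\|R(\theta,v)\|_1\le\kappa|\Phi(R(\theta,v))|$ for all $\theta$ and $v$, then (5) holds for all $\theta_0$ and $T$.*

This is the usual a posteriori argument [6]. We have $\Delta(t)=\int_0^te^{(t-s)\mathcal L}R(s)\,ds$, and quantum channels contract the trace norm. In particular, the full Pauli list certifies with $\kappa=1$, since every Hermitian $D$ on $n$ qubits satisfies

$$
\sum_P(\operatorname{Tr}PD)^2=2^n\|D\|_2^2\ge\|D\|_1^2. \tag{6}
$$

**Property 3.** *Suppose that (5) holds. Then:*

*(i) $\|R(\theta_0,v)\|_1\le\kappa|\Phi(R(\theta_0,v))|$ for every $v$.*

*(ii) Every Lipschitz path $\theta(u)$, $0\le u\le1$, starting at $\theta_0$ satisfies*

$$
\|\rho(\theta(1))-\rho(\theta_0)\|_1\le\kappa\int_0^1\Big|\Phi\Big(\frac{d}{du}\rho(\theta(u))\Big)\Big|\,du .
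$$

*Proof.* For (i), apply (5) to $\theta_0+tv$, divide by $t$ and let $t\to0$. For (ii), traverse the path in time $\delta$. The terms involving $\mathcal L$ contribute $O(\delta)$ to both sides of (5), and we let $\delta\to0$. ∎

## 3 Sufficient witnesses in terms of gates, ancillas and depth

We recall two known results. A set is *definable* if it is built from polynomials, and from analytic functions restricted to compact boxes, by inequalities, finite Boolean operations and projections. These are the globally subanalytic sets, which form an o-minimal structure.

**Property 4** ([19, Chapter 4]). *Let $A$ be a nonempty definable set. Then $\dim(\overline A\setminus A)<\dim A$. Definable maps do not increase dimension. If all fibres of a definable map $A\to B$ have dimension at most $e$, then $\dim A\le\dim B+e$.*

**Property 5** ([10, Theorem 2.1]). *For $1\le q\le d$, a uniformly random list of $M=O(qd\log^6d)$ Pauli strings satisfies, with high probability,*

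$$
|\Phi(D)|\ge\tfrac12\sqrt{M/d}\,\|D\|_2\quad\text{for all Hermitian }D\text{ with }\|D\|_1\le\sqrt q\,\|D\|_2 .
$$

By a *random product witness* we mean the projector onto a tensor product of independent uniformly random one-qubit pure states. The next lemma is the standard incidence count (see [8]).

**Lemma 1.** *Let $\Sigma$ be a definable set of nonzero Hermitian operators with $\dim\Sigma<M$. For $M$ independent random product witnesses, almost surely $\Phi(D)\ne0$ for all $D\in\Sigma$.*

*Proof.* Product projectors $O_\omega$ are parameterized by the connected manifold $\Omega=(S^2)^{K_S}$, and they span the Hermitian operators. For $D\neq0$, the analytic function $\omega\mapsto\operatorname{Tr}O_\omega D$ is therefore nonzero. Its zero set has dimension at most $\dim\Omega-1$.

By Property 4, the set of $(D,\omega_1,\dots,\omega_M)$ with $D\in\Sigma$ and $\Phi(D)=0$ has dimension at most $\dim\Sigma+M(\dim\Omega-1)<M\dim\Omega$. Its projection to $\Omega^M$ has measure zero. ∎

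**Theorem 1.** *Fix a circuit with $N_{\rm rg}$ rotation gates and a Lindbladian, and use independent random product witnesses.*

*(a) For fixed $\theta_0$ and $T$, almost surely $N_{\rm rg}+1$ witnesses certify the instance.*

*(b) Almost surely, $2N_{\rm rg}+1$ witnesses certify all $\theta_0$ and all $T$ with a single constant.*

*Proof of Theorem 1.* (a) For $x=(\theta,t)\in[0,2\pi]^N\times[0,T]$, put $F(x)=\rho(\theta)-e^{t\mathcal L}\rho(\theta_0)$. By periodicity, every error $\Delta(t)$ is a value of $F$. The set

$$
A=\big\{\big(x,F(x)/\|F(x)\|_2\big):F(x)\ne0\big\}
$$

is definable and has dimension at most $N+1$. Let $\Sigma$ be the projection of $\overline A\setminus A$ to the second coordinate. Property 4 gives $\dim\Sigma\le N$. By Lemma 1 we may assume that $\Phi$ does not vanish on $\Sigma$.

We claim that there is $\eta\in(0,1]$ such that

$$
\|F(x)\|_1\le\eta\quad\Longrightarrow\quad|\Phi(F(x))|\ge\eta\|F(x)\|_1. \tag{7}
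$$

Otherwise there are $x_n$ with $0\ne F(x_n)\to0$ and $\Phi(F(x_n))/\|F(x_n)\|_2\to0$. Along a subsequence, $x_n\to x$ and $F(x_n)/\|F(x_n)\|_2\to D$. Since $F(x)=0$, the pair $(x,D)$ lies in $\overline A\setminus A$. Hence $D\in\Sigma$ and $\Phi(D)=0$, a contradiction.

Let $\tau$ be the first time at which $\|\Delta\|_1=\eta$, or $T$ if there is none. Choose $\beta$ with $|\Phi(\mathcal L(D))|\le\beta\|D\|_1$ for all Hermitian $D$. Since $\dot\Delta=R+\mathcal L(\Delta)$ and $\Delta(0)=0$, (7) gives, for $t\le\tau$,

$$
\eta\|\Delta(t)\|_1\le\int_0^t\sqrt{\mathcal C}\,ds+\beta\int_0^t\|\Delta\|_1\,ds .
$$

Grönwall's inequality yields (5) on $[0,\tau]$ with $\kappa_0=\eta^{-1}e^{\beta T/\eta}$. For $t>\tau$ we have $\|\Delta(t)\|_1\le2=(2/\eta)\|\Delta(\tau)\|_1$. Thus $\kappa=2\kappa_0/\eta$ works on $[0,T]$.

(b) The closure of $\{R(\theta,v)/\|R(\theta,v)\|_2:R(\theta,v)\ne0\}$ is compact and definable, and has dimension at most $2N$. By Lemma 1, $|\Phi|$ is almost surely bounded below on it by a positive constant. Property 2 applies. ∎

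Part (b) is the familiar embedding count [7,8]. Part (a) needs fewer witnesses because the error starts at zero and changes continuously. Only the directions in which it can leave zero must be detected. The constants in Theorem 1 are not explicit, and Theorem 6 will show that they can be exponentially large.

The next result gives explicit constants, with witnesses that do not depend on the circuit or the equation.

**Theorem 2.** *Let $K_A<K_S$ and $r=2^{K_A}$. For every circuit with $K_A$ ancillas and every Lindbladian, each residual $R(\theta,v)$ has at most $r$ positive eigenvalues, and*

$$
\|R\|_1^2\le\frac{4r(d-r)}{d}\,\|R\|_2^2. \tag{8}
$$

*Consequently, each of the following lists certifies all these instances simultaneously:*

*(a) the $d^2-1$ nonidentity Pauli strings, with amplification $4r(d-r)(1-d^{-2})$;*

*(b) a suitable list of $O(K_S^6\,rd)$ Pauli strings, with amplification $16rd$.*

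*Proof of Theorem 2.* The state $\rho=\rho(\theta)$ has rank at most $r$. Let $u\in\ker\rho$. The nonnegative function $\theta'\mapsto\langle u|\rho(\theta')|u\rangle$ vanishes at $\theta$, so its first derivatives vanish there. From (1) and (3),

$$
\langle u|R|u\rangle=-\sum_\mu\gamma_\mu\langle u|L_\mu\rho L_\mu^\dagger|u\rangle\le0 .
$$

Thus $R$ is nonpositive on a subspace of dimension at least $d-r$, and it has $p\le r$ positive eigenvalues.

Assume $R\ne0$. Its positive and negative parts both have trace $\|R\|_1/2$, and their ranks are at most $p$ and $d-p$. By the Cauchy–Schwarz inequality,

$$
\|R\|_2^2\ge\frac{\|R\|_1^2}{4}\Big(\frac1p+\frac1{d-p}\Big).
$$

This proves (8), because $p\le r\le d/2$.

For the list in (a), $\mathcal C=d\|R\|_2^2$, so Property 2 gives $\kappa^2=4r(d-r)/d^2$. For (b), apply Property 5 with $q=\min\{4r,d\}$. It gives $\|R\|_1\le2\sqrt r\,\|R\|_2\le4\sqrt{rd/M}\,|\Phi(R)|$. ∎

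Inequality (8) is the counterpart for residuals of a bound of Coles, Cerezo and Cincio for differences of states [13]. It improves the factor $2^{K_S/2}$ between the two norms to at most $2^{1+K_A/2}$.

We now turn to local witnesses. Let the wires be the vertices of a graph. A circuit has *depth* $L$ if it consists of $L$ layers of two-qubit gates on disjoint edges. Each gate may be any product of rotations and fixed gates on its two wires. A sequential CNOT ladder therefore counts as many layers.

A gate is *in the past of the ancillas* if it acts on an ancilla, or if it shares a wire with a later gate that is in the past of the ancillas. The edges of these gates divide the wires into connected components, which we call *blocks*. A wire touched by none of them is a block on its own.

**Theorem 3.** *Let the circuit have depth $L\ge1$. Let $\mathcal L$ be a sum of Lindbladians, each acting on a set of system wires of diameter at most $g$, where $g\ge1$. For each block $b$ containing a system wire, let $\mathcal N_b$ be the union of the blocks within distance $2L+g$ of $b$. Let $W_b$ be the set of system wires within distance $L$ of $\mathcal N_b$.*

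*List, for each such $b$, all Pauli strings supported in $W_b$. This list certifies all $\theta_0$ and all $T$ with $\kappa=2\sqrt{K_S}$. On a line, if the largest block has $\ell$ wires, then*

$$
M\le K_S\,4^{3\ell+6L+2g},\qquad \ell\le\max\{1,2LK_A\}. \tag{9}
$$

*Proof of Theorem 3.* A gate outside the past of the ancillas shares no wire with any later gate inside it. We can therefore write $U=VU_A$, where $U_A$ collects the gates in the past of the ancillas. The circuit $V$ has depth at most $L$ and acts only on the system. Since $U_A$ factorizes over the blocks,

$$
\rho=V\sigma V^\dagger,\qquad\sigma=\bigotimes_b\sigma_b .
$$

Here $\sigma_b$ is a state on the system wires of $b$, and there are at most $K_S$ factors.

Let a dot denote the derivative in the direction $v$. Then

$$
R':=V^\dagger RV=\dot\sigma+[V^\dagger\dot V,\sigma]-V^\dagger\mathcal L(V\sigma V^\dagger)V. \tag{10}
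$$

Expand the three terms over the blocks, the gates of $V$ and the local terms of $\mathcal L$, respectively. Conjugation by at most $L$ layers enlarges a support by distance at most $L$. Each resulting summand therefore has the form

$$
D_B\otimes\bigotimes_{c\notin B}\sigma_c, \tag{11}
$$

where $B$ is a set of blocks at pairwise distance at most $2L+g$.

Define the commuting channels $\mathcal E_b(D)=\sigma_b\otimes\operatorname{Tr}_bD$. A summand (11) is fixed by $\mathcal E_c$ for every $c\notin B$. It follows that

$$
(\mathrm{id}-\mathcal E_b)R'=(\mathrm{id}-\mathcal E_b)\Big(\prod_{c\not\subset\mathcal N_b}\mathcal E_c\Big)R'. \tag{12}
$$

Indeed, a summand with $b\notin B$ is annihilated on both sides. A summand with $b\in B$ has all blocks of $B$ inside $\mathcal N_b$, so the product fixes it.

The product of all the $\mathcal E_b$ sends $R'$ to $\sigma\operatorname{Tr}R'=0$. Numbering the blocks, we obtain the telescoping sum

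$$
R'=\sum_b\mathcal E_1\cdots\mathcal E_{b-1}(\mathrm{id}-\mathcal E_b)R',
$$

which is the martingale decomposition used in proofs of the Efron–Stein inequality. Write $D|_W$ for the partial trace of $D$ onto the system wires in $W$. By (12) and contractivity,

$$
\|R\|_1=\|R'\|_1\le2\sum_b\big\|R'|_{\mathcal N_b}\big\|_1\le2\sum_b\big\|R|_{W_b}\big\|_1 .
$$

The last step follows by duality, because $VOV^\dagger$ is supported in $W_b$ whenever $O$ is supported on the system wires of $\mathcal N_b$. Applying (6) to each $W_b$, and then the Cauchy–Schwarz inequality, gives $\|R\|_1\le2\sqrt{K_S}\,|\Phi(R)|$. Property 2 proves the certificate.

On a line the blocks are intervals, and $W_b$ extends at most $\ell+3L+g$ wires on either side of $b$. The past of one ancilla covers at most $2L$ wires. These two facts give (9). ∎

The three theorems suggest the following choice of witnesses.

- For a shallow circuit with small blocks and a local Lindbladian, use the local Pauli strings of Theorem 3. Their range does not grow with time.
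- For a deep circuit with few ancillas, subsample the Pauli basis as in Theorem 2.
- If only the number of witnesses matters, and not the precision required of them, use Theorem 1.

## 4 Results

In this section we construct examples that limit any further improvement. The first three subsections correspond to Theorems 1, 2 and 3. The last one shows the effect of an incomplete list on a one-qubit observable.

### 4.1 Example on the number of rotation gates

**Theorem 4.** *Let $N\ge1$.*

*(a) There is an instance with $N$ rotation gates and $T=\pi$ that no $N$ Hermitian witnesses certify. For any such witnesses, there are networks with $\int_0^T\sqrt{\mathcal C}\,dt\to0$ whose maximal error stays bounded away from zero.*

*(b) There are a circuit with $N$ rotation gates and a Lindbladian for which no $2N$ Hermitian witnesses certify all initial angles with a single constant.*

*Proof of Theorem 4.* (a) Take $K_S=N$, $\theta_0=0$, $\mathcal L(\rho)=-i[Z_1/2,\rho]$ and

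$$
\rho(\theta)=\frac Id+\frac1{Nd}\Big(\cos\theta_1X_1+\sin\theta_1Y_1+\sum_{j\ge2}\sin\theta_jZ_j\Big). \tag{13}
$$

To prepare this state, put ancilla $j$ in $e^{-i\theta_jZ/2}|+\rangle$ and apply the following fixed channel. Choose $j$ uniformly. If $j=1$, transfer the ancilla to system qubit 1. Otherwise, measure it in the $Y$ basis and write the outcome on system qubit $j$ in the $Z$ basis. Make all other system qubits maximally mixed. A unitary dilation of this channel gives a circuit as in Section 2.

With $a_j=\sin\theta_j$, the residual is

$$
Nd\,R=(\dot\theta_1-1)(-\sin\theta_1X_1+\cos\theta_1Y_1)+\sum_{j\ge2}\dot a_jZ_j .
$$

The span of $X_1,Y_1,Z_2,\dots,Z_N$ has dimension $N+1$. It therefore contains a nonzero $D$ with $\Phi(D)=0$. After rescaling,

$$
D=\lambda(-\sin\varphi X_1+\cos\varphi Y_1)+\sum_{j\ge2}x_jZ_j,\qquad\lambda\in\{0,-1\},\quad0\le\varphi<\pi .
$$

Fix a small $\delta>0$. On $[\varphi,\varphi+\delta]$ set $\dot\theta_1=1+\lambda$ and $\dot a_j=x_j$. At all other times set $\dot\theta_1=1$ and $\dot a_j=0$. This defines a Lipschitz path of angles. Its residual is $D/(Nd)$ on the short interval and zero elsewhere, so $\mathcal C=0$ almost everywhere. However,

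$$
\Delta(\varphi+\delta)=\delta D/(Nd)+O(\delta^2)\ne0 .
$$

Property 1 supplies the networks.

(b) Take $K_S=N+1$ and prepare in the same way

$$
\rho(\theta)=\frac Id+\frac1{(N+1)d}\Big(X_{N+1}+\sum_{j\le N}(\cos\theta_jX_j+\sin\theta_jY_j)\Big).
$$

Let $\mathcal L(\rho)=\frac12(Z_{N+1}\rho Z_{N+1}-\rho)$. As $\theta$ and $v$ vary, $(N+1)d\,R(\theta,v)$ takes every value in $X_{N+1}+\operatorname{span}\{X_j,Y_j:j\le N\}$.

By Property 3(i), a common constant would give $\|D\|_1\le\kappa|\Phi(D)|$ on this affine space. Homogeneity and continuity extend the inequality to its linear span, which has dimension $2N+1$. Hence $M\ge2N+1$. ∎

### 4.2 Example on the number of ancillas

We use a standard Clifford average.

**Lemma 2.** *Let $K_S=nm$, and let $D_0$ be a traceless Hermitian operator on $m$ qubits. Put $D=\bigotimes_{b=1}^nV_bD_0V_b^\dagger$, where the $V_b$ are independent uniformly random Clifford unitaries. Then*

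$$
\mathbb E|\Phi(D)|^2\le\Lambda\Big(\frac{2^m\|D_0\|_2^2}{4^m-1}\Big)^n. \tag{14}
$$

*Proof.* The law of $D$ is invariant under Pauli conjugation. Hence $\mathbb E[\operatorname{Tr}(QD)\operatorname{Tr}(Q'D)]=0$ for distinct Pauli strings $Q,Q'$. The Clifford group permutes the nonidentity strings on $m$ qubits transitively, up to sign. Together with (6), this bounds $\mathbb E(\operatorname{Tr}QD)^2$ by the $n$th power in (14). Finally, if $O=\sum_Qo_QQ$, then $\sum_Qo_Q^2=\|O\|_2^2/d\le\|O\|^2$. ∎

**Theorem 5.** *Let $K_A<K_S$ and $r=2^{K_A}$.*

*(a) If Hermitian witnesses certify all instances with $K_A$ ancillas with a common constant $\kappa$, then*

$$
\kappa^2\Lambda\ge4r(d-r)(1-d^{-2}).
$$

*(b) Fix any $\mathcal L$ and $T$. Suppose that $M$ Pauli strings certify all circuits with $K_A$ ancillas at all initial angles, with constants that may depend on the instance. Then*

$$
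M\ge(K_S-K_A)\,\frac{4^{K_S}-1}{2^{K_S-K_A}-1}\ge(K_S-K_A)\,2^{K_S+K_A}. \tag{15}
$$

*Proof of Theorem 5.* (a) Take the depolarizing generator $\mathcal L(\rho)=\operatorname{Tr}(\rho)I/d-\rho$ and a projector $\Pi$ of rank $r$. For every Clifford unitary $V$, the state $V\Pi V^\dagger/r$ can be prepared with $K_A$ ancillas. Its residual at $v=0$ is $VD_0V^\dagger$, where

$$
D_0=\frac\Pi r-\frac Id,\qquad\|D_0\|_1=\frac{2(d-r)}d,\qquad\|D_0\|_2^2=\frac{d-r}{rd}.
$$

Property 3(i) and Lemma 2 with $n=1$ give

$$
\frac{4(d-r)^2}{d^2}\le\kappa^2\Lambda\,\frac{d-r}{r(d^2-1)},
$$

which is the claim.

(b) We adapt the stabilizer argument of Gross for pure states [11]. Put $j=K_S-K_A$, and identify Pauli strings up to phase with $\mathbb F_2^{2K_S}$. Let $\mathcal T$ be a $j$-dimensional subspace of commuting strings. We claim that the witnesses in $\mathcal T$ span it.

Otherwise they lie in a hyperplane $\mathcal S\subset\mathcal T$. Choose a basis $Q_1,\dots,Q_{j-1}$ of $\mathcal S$ and a string $P\in\mathcal T\setminus\mathcal S$. Let $V$ be a Clifford unitary that maps $Z_i$ to $Q_i$ for $i<j$, and $X_j$ to $P$. One rotation gate and $K_A$ ancillas suffice to prepare

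$$
\rho(\theta)=V\Big[|0\rangle\langle0|^{\otimes(j-1)}\otimes\frac{I+\cos\theta\,Z+\sin\theta\,X}{2}\otimes\frac Ir\Big]V^\dagger .
$$

Its derivative at zero is $D=P\prod_{i<j}(I+Q_i)/d\neq0$. Only strings in $\mathcal T\setminus\mathcal S$ occur in $D$, so $\Phi(D)=0$. This contradicts Property 3(i) as $v\to\infty$, and the claim follows.

Every $\mathcal T$ therefore contains at least $j$ nonidentity witnesses. A given nonidentity string lies in a uniformly random $\mathcal T$ with probability $(2^j-1)/(d^2-1)$. Averaging proves (15). ∎

By Theorems 2(a) and 5(a), the Pauli basis of [1], with the identity removed, has exactly the least possible amplification. When $K_A\ge K_S-1$, the case $K_A=K_S-1$ of (15) shows that a Pauli list valid for all circuits cannot omit a single nonidentity string.

### 4.3 Example on the depth of the circuit

Fix $h\ge1$ and arrange $n$ cells of $2h$ wires on a line. The first wire of each cell is an ancilla, and the other $m=2h-1$ belong to the system. Thus $K_A=n$ and $K_S=mn$.

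A *brickwork* circuit alternates between even and odd bonds. We let its first layer contain the central bond of each cell. A Lindbladian is *nearest-neighbour* if its terms act on at most two consecutive system qubits.

**Theorem 6.** *In this layout the following statements hold.*

*(a) If $L\le h$, one list of at most $K_S\,4^{12L+4}$ local Pauli strings certifies all brickwork circuits of depth $L$, all nearest-neighbour Lindbladians, all $\theta_0$ and all $T$, with $\kappa=2\sqrt{K_S}$.*

*(b) There are a brickwork circuit of depth $h+1$ and initial angles preparing a product state with the following property. For every $\mathcal L$ and $T$, each certifying list has $\kappa^2\Lambda\ge3^{K_A}$, and each certifying Pauli list has $M\ge3^{K_A}$.*

*(c) Fix any $\mathcal L$ and $T$. If a list certifies all brickwork circuits of depth $57h$ at all initial angles with constant $\kappa$, then*

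$$
\kappa^2\Lambda\ge2^{K_S+K_A}(1-4^{-m})^n. \tag{16}
$$

*For a Pauli list, the right-hand side is also a lower bound on $M$.*

*Proof of Theorem 6.* (a) Regard every brick as present, possibly equal to the identity, so that the blocks depend only on the layout. Extend the brickwork to the infinite line. The past of an ancilla then covers an interval of $2L$ wires, and these intervals are translates of one another by multiples of $2h$. They are disjoint when $L\le h$. Hence $\ell\le2L$, and Theorem 3 applies with $g=2$.

(b) We use a purified form of the parity sampler in [16]. On the central bond of cell $b$, the first layer prepares

$$
\cos(\vartheta_b/2)|00\rangle+\sin(\vartheta_b/2)|11\rangle .
$$

The angle $\vartheta_1=\vartheta$ is trainable, and $\vartheta_b=\pi/2$ for $b\ge2$. Layers $2,\dots,h$ swap the two qubits outwards. One reaches the ancilla and the other reaches the last wire $q_b$ of the cell. For $b<n$, layer $h+1$ applies a CNOT from the ancilla of cell $b+1$ to $q_b$. Finally, trainable $Y$ and $Z$ rotations on each $q_b$ are absorbed into the last gate on that wire.

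Consider the state before these final rotations. If the ancillas hold $y_1,\dots,y_n$, then $q_b$ holds $z_b=y_b\oplus y_{b+1}$, where $y_{n+1}=0$. The map $y\mapsto z$ is a bijection, and the parity of $z$ is $y_1$. Tracing out the ancillas leaves $2^{-n}(I+\cos\vartheta\,Z^{\otimes n})$ on the wires $q_b$. The other system wires remain in $|0\rangle$.

For each $P\in\{X,Y,Z\}^{\otimes n}$, suitable final rotations therefore give

$$
\rho=\rho_0+\cos\vartheta\,D_P,\qquad\rho_0=2^{-n}I\otimes|0\rangle\langle0|,\qquad D_P=2^{-n}P\otimes|0\rangle\langle0|. \tag{17}
$$

Let $\theta_0$ have $\vartheta=\pi/2$ and all final angles zero. Consider the path that first turns the final rotations to select $P$, and then lowers $\vartheta$ to zero. The state does not change during the first stage. Property 3(ii) gives

$$
1=\|D_P\|_1\le\kappa|\Phi(D_P)|. \tag{18}
$$

For a witness $O$, let $O'=\langle0|O|0\rangle$ be its compression to the wires $q_b$. By (6),

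$$
\sum_P(\operatorname{Tr}OD_P)^2\le2^{-n}\|O'\|_2^2\le\|O\|^2 .
$$

Squaring (18) and summing over $P$ yields $3^n\le\kappa^2\Lambda$. A Pauli string has nonzero overlap with at most one $D_P$, so (18) also forces $M\ge3^n$ for Pauli lists.

(c) Take $P=Z^{\otimes n}$ and append an arbitrary Clifford unitary $V_b$ on the system wires of each cell. Every Clifford unitary on a line of $m$ qubits has a circuit of two-qubit depth at most $14m-4$ [20]. This uses at most $28m$ brickwork layers, so the total depth is at most $57h$.

The argument for (18) now gives $1\le\kappa|\Phi(D)|$ for

$$
D=\bigotimes_bV_bD_0V_b^\dagger,\qquad D_0=|0\rangle\langle0|^{\otimes(m-1)}\otimes Z/2 .
$$

Since $\|D_0\|_2^2=1/2$, Lemma 2 gives $\kappa^2\Lambda\ge\big((4^m-1)/2^{m-1}\big)^n$, which is (16).

For Pauli witnesses every entry of $\Phi(D)$ lies in $\{0,\pm1\}$. Then $\Phi(D)\ne0$ implies $|\Phi(D)|^2\ge1$, and Lemma 2 gives the same bound for $M=\Lambda$. ∎

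Parts (a) and (b) leave no gap in the depth. Part (c) shows that the exponent of order $LK_A$ obtained from (9) is optimal up to a constant factor. If $4^m\ge2n$, the right-hand side of (16) is at least $\frac12\,2^{K_S+K_A}$. For $h$ of order $\log n$, circuits of logarithmic depth on a line therefore already force the amplification of Theorem 2(a), up to a factor of eight.

### 4.4 Example of a wrong one-qubit observable

The errors in (17) lie in correlations of high weight. The dynamics can transport such errors to a single qubit. Take $h=1$ and $K=K_S\ge3$, and consider

$$
\mathcal L(\rho)=-\frac i2\sum_{j=1}^{K-1}J_j[Y_jX_{j+1},\rho]+\gamma\sum_{j=1}^K(Z_j\rho Z_j-\rho),\qquad J_j=\frac{\sqrt{j(K-j)}}K. \tag{19}
$$

The dissipator is the dephasing used in [1], applied to each qubit. The couplings are those of perfect state transfer [21].

**Proposition 1.** *For (19) there is an ansatz (2) of depth two, with one nonzero neuron, for which all but two of the $4^{K_S}$ Pauli terms of the cost vanish at all times. At $T=\pi K/2$ it predicts $\langle X_1\rangle=0$, whereas the exact value has modulus $e^{-\pi\gamma K}$.*

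*Proof of Proposition 1.* The strings $\Gamma_j=Z_1\cdots Z_{j-1}X_j$ anticommute, and $Y_jX_{j+1}=i\Gamma_j\Gamma_{j+1}$. With $J_0=J_K=0$, it follows that

$$
\mathcal L(I)=0,\qquad\mathcal L(\Gamma_j)=J_{j-1}\Gamma_{j-1}-J_j\Gamma_{j+1}-2\gamma\Gamma_j .
$$

On the span of the $\Gamma_j$, the map $\mathcal L+2\gamma$ is the matrix $2iS_y/K$ of spin $(K-1)/2$. At time $T$ it has generated a rotation by $\pi$, so $e^{T\mathcal L}(\Gamma_K)=\pm e^{-\pi\gamma K}X_1$.

Use the circuit of Theorem 6(b) with the final angles fixed so that $P=\Gamma_K$, and let $\vartheta(t)=t/K$. This is produced by one neuron with $w=0$ and $\tanh b=1/K$. The ansatz state is

$$
\rho(t)=\frac{I+\cos(t/K)\,\Gamma_K}{d}.
$$

Its residual is a combination of $\Gamma_K$ and $\Gamma_{K-1}$ only. At time $T$ the ansatz equals $I/d$, while the exact solution is $(I\pm e^{-\pi\gamma K}X_1)/d$. ∎

In particular, a cost containing every Pauli string of weight at most $K_S-2$ is identically zero along this trajectory. Yet for $\gamma K\ll1$ a one-qubit expectation value is wrong by almost one.

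## 5 Conclusions

We have determined how far the list of witnesses in the Lindblad residual of [1] can be reduced while still bounding the error. For one given instance, the worst-case number is exactly $N_{\rm rg}+1$, although so few witnesses may have to be measured with exponential precision. For all circuits with $K_A<K_S$ ancillas, the least number of Pauli witnesses is $2^{K_S+K_A}$ up to a polynomial factor, and the full Pauli basis has the least possible amplification. We have not closed the polynomial gap between Theorems 2(b) and 5(b).

Local witnesses are governed by the light cones of the ancillas. In the periodic brickwork layout with nearest-neighbour dynamics, they certify the global state for all times while these cones are disjoint. As soon as the cones overlap, exponentially many Pauli witnesses can be necessary. The locality that favours trainability therefore has to be checked against the placement of the ancillas.

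These results concern fixed witnesses measured on single copies of the system. The lower bounds do not cover witnesses that vary with the angles, or joint measurements on several copies. The upper bounds show that a small cost implies a small error; whether a given circuit can reach a small cost is a separate question.
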